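\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\B}{\mathscr{B}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Rod}{\mathcal{R}}
\newcommand{\Hol}{\mathscr{C}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\I}{\widehat{I}}
\DeclareMathOperator{\dist}{dist}

\title{Exterior Mollifiers and Optimal Recovery\\ of Supports and Densities from Moments on Varieties}
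\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the accuracy with which the moments of degree at most $d$ of a measure on a real algebraic variety determine its support and its density, when both are unknown. If the support has $\Hol^a$ boundary, $a>1$, and the density is positive and $\Hol^b$, $b>0$, then the minimax Hausdorff error is of order $d^{-\min(a,\,2b+2)}$. The exponent $2b+2$ is twice the optimal exponent for locating a general jump discontinuity from Fourier data.

More precisely: (i) When the moments have accuracy $e^{-L}$, with $L$ at least a fixed multiple of $\log d$, we construct a support estimator with error $O(d^{-a}+(d\min(d,L))^{-b-1})$. (ii) We recover the density with error $O(d^{-b})$, uniformly up to the unknown boundary. (iii) We prove matching lower bounds, with no logarithmic gap, on the nonsingular part of every irreducible variety of dimension at least two. The estimators use mollifiers that are allowed to be exponentially large outside the support, and a higher order Stokes identity.
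\end{abstract}

\section{Introduction}

Let $X$ be a compact domain in a real algebraic variety $\Z\subseteq\R^n$, and let $\mu$ be a measure with support $X$ and positive density $f$. In data analysis and in moment-SOS computations one has access to the moments of $\mu$ up to some degree $d$, and would like to know $X$ and $f$. The usual tool is the Christoffel-Darboux (CD) kernel \cite{LPP}. Its mollified version, developed by Bentancur, Henrion and Velasco \cite{BHV} from an idea of Lasserre \cite{Las}, locates the support and estimates the density without reference to an equilibrium measure. The following guarantees are known for these kernels.
\begin{itemize}
\item For domains of $\R^n$ with a rolling ball condition, sublevel sets of the CD polynomial have Hausdorff error $O(d^{-1+\delta})$ for every $\delta>0$ \cite{VBP}. On varieties the mollified kernel satisfies a support dichotomy \cite[Theorem 1]{BHV}, while thresholds and rates for the ordinary kernel are listed as open in \cite{KMWM}.
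\item The mollified kernel recovers a density in $\Hol^2\cap\mathscr H^k$, $k>n/2$, with error $O(d^{-2k/(k+1)})$ on compact subsets of the interior of a Euclidean domain. On the whole sphere it recovers a $\Hol^2$ density with error $O(d^{-4/3})$ \cite[Theorems 4 and 5]{BHV}.
\end{itemize}

These bounds concern particular estimators. They leave open how much information about $X$ and $f$ the moments contain. Results on shapes from moments usually prescribe the form of the density: it is constant in the stability estimates for convex bodies of \cite{KS}, and it is the exponential of a polynomial in the exact reconstruction of algebraic boundaries of \cite{LP}.

For an unknown density, the closest results come from Fourier analysis. Settling a conjecture of Eckhoff, Batenkov \cite{Bat} showed that the jumps of a univariate function with $b$ derivatives on each piece can be located from its first $d$ Fourier coefficients with error $O(d^{-b-1})$, and that no method does better on this class. Levinov, Yomdin and Batenkov \cite{LYB} reach the same order for a discontinuity curve in the two-dimensional torus, from frequencies up to $d$ in one variable and $d^2$ in the other.

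We show that the boundary of a support can be located far more accurately than a general jump, and we find the exact order. Suppose that $\partial X$ is $\Hol^a$ and $f$ is $\Hol^b$.
\begin{enumerate}
\item From exact moments the minimax Hausdorff error is of order
\[
d^{-\min(a,\,2b+2)} .
\]
For instance, a $\Hol^4$ domain carrying an unknown Lipschitz density is determined to order $d^{-4}$, and no better.
\item From moments of accuracy $e^{-L}$, with $L\gtrsim\log d$, the minimax error is of order
\[
d^{-a}+\bigl(d\min(d,L)\bigr)^{-b-1}.
\]
In the second term, accurate digits are worth as much as degrees until there are about $d$ of them. Further digits do not improve the order.
\item In both cases the minimax error for the density, in the uniform norm on all of $X$, is of order $d^{-b}$. There is no boundary layer and no saturation.
\end{enumerate}

In \cite{BHV} the exponential growth of polynomials off the support serves to detect the exterior. Here we use it to sharpen the mollifier. A polynomial of degree $d$ that may reach size $e^{L}$ on a ball just outside $X$, where $L\le d$, can be concentrated, on $X$, in a box of width $1/d$ and height $1/(dL)$. We then cancel the unknown density separately on each normal line of this box, so that its smoothness is only used at the smaller of the two scales. For the lower bounds we show that the mollified evaluations of \cite{BHV} at resolution $1/(dL)$ control all polynomials of degree $d$, and we apply duality.

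Several ingredients have a history. Our mollifiers are relatives of the Dolph-Chebyshev window \cite{Dol} and of the needle polynomials of \cite{KL}. Polynomials in the squared distance to a point are used to detect the support in \cite{GHLT}, and the removal of empty balls underlies the $r$-convex hull estimator \cite{RC}. The use of Stokes' formula with a factor vanishing on the boundary comes from \cite{LP}; our higher order version has the form of a Rodrigues formula.

Section~\ref{sec:data} states the main theorems and reduces the problem to local coordinates. Section~\ref{sec:exterior} introduces exterior mollifiers and proves a dichotomy for them. Section~\ref{sec:quant} contains the upper bounds and Section~\ref{sec:lower} the lower bounds. Two elementary estimates are proved in the appendices.

\section{Moment data on varieties}\label{sec:data}

We write $\Pol_d$ for the real polynomials of degree at most $d$, $\|u\|_E$ for the supremum of $|u|$ on $E$, and $\B(x,r)$ for a closed Euclidean ball. For $s>0$, the space $\Hol^s$ consists of the functions with bounded derivatives up to order $\lceil s\rceil-1$, the highest of which are H\"older continuous with exponent $s-\lceil s\rceil+1\in(0,1]$.

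\begin{assumption}
The variety $\Z\subseteq\R^n$ is irreducible of dimension $m\ge2$, and $\lambda$ is its $m$-dimensional Hausdorff measure. The set $Y\subseteq\Z\cap(-1,1)^n$ is compact, consists of nonsingular points, and has nonempty interior in $\Z$. We fix $a>1$, $b>0$ and $M\ge1$, and put
\[
Q:=[-1,1]^n,\qquad \alpha:=\min(a,2),\qquad k:=\lceil b\rceil .
\]
\end{assumption}

The letters $C,c,d_0$ denote positive constants that depend only on $\Z,Y,a,b,M$ and may change from line to line. We always assume $d\ge d_0$. All $O(\cdot)$ and $o(\cdot)$ terms refer to $d\to\infty$ and are uniform in the remaining variables.

\begin{definition}
A nonempty set $X\subseteq Y$ is \emph{admissible} if $X=\{y\in\Z:\rho(y)\ge0\}$, where $\|\rho\|_{\Hol^a(\R^n)}\le M$ and the gradient of $\rho$ along $\Z$ has length at least $1/M$ on $\partial X=\{y\in\Z:\rho(y)=0\}$. The class $\M(M)$ consists of the measures $\mu=f\lambda|_X$ with $X$ admissible, $\|f\|_{\Hol^b(\R^n)}\le M$ and $f\ge1/M$ on $X$.
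\end{definition}

An admissible set need not be convex, connected or semialgebraic.

\begin{definition}
Let $1\le L\le\infty$. A linear functional $\Lambda$ on $\Pol_d(\R^n)$ is a \emph{$(d,L)$-datum} for $\mu$ if
\[
\Bigl|\Lambda(p)-\int p\,d\mu\Bigr|\le e^{-L}\|p\|_Q\qquad\text{for all }p\in\Pol_d(\R^n).
\]
We put
\[
L_*:=\min(d,L),\qquad \Delta:=d^{-a}+(dL_*)^{-b-1}.
\]
\end{definition}

Exact moments correspond to $L=\infty$. Tensor Chebyshev moments with errors at most $\delta$ give a datum with $e^{-L}=2^n\binom{n+d}{n}\delta$. The upper bound also tolerates a second, much larger error, provided that it is measured on $X$.

\begin{theorem}[Recovery of the support and the density]\label{thm:upper}
There is a constant $A=A(m,a,b)$ with the following property. Let $d\ge d_0$ and $A\log d\le L\le\infty$. The procedure of Sections~\ref{sec:exterior} and~\ref{sec:quant}, which depends only on $\Z,Y,a,b,M,d,L$, assigns to each linear functional $\Lambda$ on $\Pol_d(\R^n)$ a set $\widehat X\subseteq Y$ and a function $\widehat f$ on $Y$. If $\mu=f\lambda|_X\in\M(M)$ and
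\begin{equation}\label{eq:noise}
\Bigl|\Lambda(p)-\int p\,d\mu\Bigr|\le e^{-L}\|p\|_Q+d^{-A}\|p\|_X\qquad\text{for all }p\in\Pol_d(\R^n),
\end{equation}
in particular if $\Lambda$ is a $(d,L)$-datum for $\mu$, then:
\begin{enumerate}
\item Every point of the symmetric difference $\widehat X\triangle X$ is within $C\Delta$ of $\partial X$, and the Hausdorff distance between $\widehat X$ and $X$ is at most $C\Delta$.
\item $|\widehat f-f|\le Cd^{-b}$ on $X\cup\widehat X$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Optimality]\label{thm:lower}
Let $d\ge d_0$ and $1\le L\le\infty$.
\begin{enumerate}
\item Let $\mu\in\M(M)$ have support $X$. Let $X'$ be any admissible set such that every point of $X\triangle X'$ is within $c(dL_*)^{-b-1}$ of $\partial X'$. Then the exact moments of $\mu$ are a $(d,L)$-datum for some $\mu'\in\M(2M)$ with support $X'$.
\item Suppose $M\ge M_0(\Z,Y,a,b)$. Then $\M(M)$ contains two measures with a common $(d,L)$-datum whose supports are at Hausdorff distance at least $c\Delta$. It also contains two measures with the same support and the same moments up to degree $d$ whose densities differ by at least $cd^{-b}$ at a point of the support.
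\end{enumerate}
\end{theorem}

An estimator returns the same output for two measures with a common datum. Hence, for $M\ge M_0$ and $L\ge A\log d$, the minimax errors over $\M(M)$ are of exact order $\Delta$ for the support and $d^{-b}$ for the density. Part (1) of Theorem~\ref{thm:lower} shows that the term $(dL_*)^{-b-1}$ is not caused by a few exceptional measures.

\subsection{Examples}

Euclidean space and spheres are covered after a rescaling. Two other cases deserve mention.

\begin{example}[Fourier data]
Let $\Z=Y$ be a product of $m$ circles in $(-1,1)^{2m}$. The moments of degree at most $d$ are equivalent to the Fourier coefficients with frequency of $\ell^1$-norm at most $d$. If $a\ge2b+2$, then the edge of an object on a vanishing background is determined by these coefficients to order $d^{-2b-2}$. This is the square of the error in \cite{Bat,LYB}. It does not contradict the lower bound of \cite{Bat}, where the function is not required to vanish on one side of the jump.
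\end{example}

\begin{example}[Empirical moments]
Let $\mu$ be a probability measure and let $\Lambda$ be the average over $N$ independent samples. If $q_1,\dots,q_{n_d}$ is an orthonormal basis of the image of $\Pol_d$ in $\mathscr L^2(\mu)$, then the expectation of $\sum_j(\Lambda(q_j)-\int q_j\,d\mu)^2$ is at most $n_d/N$. So \eqref{eq:noise} holds with $L=\infty$ with probability at least $1-d^{2A}n_d/N$. Polynomially many samples therefore give the rate of exact moments, although arbitrary errors must be exponentially small to do so when $a\ge 2b+2$.
\end{example}

\subsection{Local coordinates}

Write $\B_t:=\B(0,t)\subset\R^m$. Since $Y$ is compact and nonsingular, every sufficiently small $r_1>0$ has the following properties for all $z\in Y$. Identify the tangent space $T_z\Z$ isometrically with $\R^m$, and let $\pi_z(y)$ be the orthogonal projection of $(y-z)/r_1$ onto it. Then $\pi_z$ has a real analytic right inverse $\gamma_z:\B_3\to\Z$ with $\gamma_z(0)=z$ and Lipschitz constant at most $2r_1$, whose image contains $\Z\cap\B(z,3r_1)$. Moreover, $\gamma_z$ extends holomorphically to the ball of radius $4$ in $\CC^m$, with values in a fixed compact subset of $\{y\in\CC^n:|\operatorname{Re}y_j|<1\text{ for all }j\}$. Fix such an $r_1<1$ and put $R:=2\sqrt n/r_1$, so that $\pi_z(Q)\subseteq\B_R$.

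For $\mu=f\lambda|_X\in\M(M)$ and $z\in Y$ put
\[
\rho_z:=\rho\circ\gamma_z,\qquad \Omega:=\B_1\cap\{\rho_z\ge0\},\qquad \Gamma:=\B_1\cap\{\rho_z=0\},\qquad g:=(f\circ\gamma_z)J_z,
\]
where $r_1^mJ_z$ is the Jacobian of $\gamma_z$. Then $\|g\|_{\Hol^b(\B_1)}\le C$ and $g(0)=f(z)$, and $z\in X$ exactly when $0\in\Omega$. For $y\in\Gamma$ let $\nn=\nn(y)$ be the unit vector in the direction of $\nabla\rho_z(y)$. Taylor's formula gives a constant $C_0\ge1$ such that
\begin{equation}\label{eq:taylor}
\Bigl|\frac{\rho_z(x)}{|\nabla\rho_z(y)|}-\langle x-y,\nn\rangle\Bigr|\le C_0|x-y|^\alpha\qquad(x\in\B_1).
\end{equation}
On a fixed scale, $\partial X$ is a graph with bounded $\Hol^\alpha$ norm. We use two standard consequences, valid for $0<t'\le t\le c$.
\begin{itemize}
\item[(G1)] Within distance $Ct$ of any point of $\partial X$, each of the sets $X$ and $\Z\setminus X$ contains a point at distance more than $t$ from $\partial X$.
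\item[(G2)] For $y\in X$ we have $\lambda(X\cap\B(y,t))\ge ct^m$. The points of $\Z\cap\B(y,t)$ within $t'$ of $\partial X$ form a set of measure at most $Ct't^{m-1}$.
\end{itemize}

The first lemma transfers the data to the chart.

\begin{lemma}[Localization]\label{lem:local}
There are a constant $c_0\in(0,1]$ and polynomials $\chi_z$ of degree at most $d/2$, independent of $\mu$, with the following property. Put $L':=\min(L,c_0d)$ and $\Lambda_z(p):=r_1^{-m}\Lambda(\chi_z\cdot(p\circ\pi_z))$. If \eqref{eq:noise} holds, then for every polynomial $p$ on $\R^m$ of degree at most $d/2$,
\[
\Bigl|\Lambda_z(p)-\int_\Omega pg\,dx\Bigr|\le C\bigl(e^{-L'}\|p\|_{\B_R}+d^{-A}\|p\|_\Omega+\|p\|_{\B_R\setminus\B_1}\bigr).
\]
\end{lemma}

\begin{proof}
Take the Bernstein polynomial of degree $\lfloor d/4\rfloor$ of the indicator function of $[0,6r_1^2/(4n)]$, and let $\chi_z(y)$ be its value at $|y-z|^2/(4n)$. On $Q$ we have $0\le\chi_z\le1$. By Hoeffding's inequality, $\chi_z\ge1-e^{-c_0d}$ on $Q\cap\B(z,2r_1)$ and $\chi_z\le e^{-c_0d}$ on $Q\setminus\B(z,3r_1)$.

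Split $X$ into three parts. The first is $\gamma_z(\Omega)\subseteq\B(z,2r_1)$. The second is the set where $|\pi_z|>1$. A point $y$ of the third part has $|\pi_z(y)|\le1$ and is not in $\gamma_z(\B_1)$. It is therefore outside $\gamma_z(\B_3)$, and hence outside $\B(z,3r_1)$. Apply \eqref{eq:noise} to $\chi_z\cdot(p\circ\pi_z)$, and estimate its integral and its supremum on each part, using $\mu(X)\le C$.
\end{proof}

\section{Exterior mollifiers for support location}\label{sec:exterior}

In this section and the next we assume the hypotheses of Theorem~\ref{thm:upper}, and we work in the chart at a point $z\in Y$. Finitely many lower bounds, depending only on $m,a,b$, will be imposed on $A$. We use a tangential resolution $\epsilon$, a radius $r$ and a normal resolution $h$:
\begin{equation}\label{eq:scales}
\epsilon:=\frac{100R}{d},\qquad r:=\min\Bigl(\frac{L'\epsilon}{2},\frac{\epsilon^{2-\alpha}}{100C_0}\Bigr),\qquad h:=\frac{\epsilon^2}{r}=\max\Bigl(\frac{2\epsilon}{L'},100C_0\epsilon^\alpha\Bigr).
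\end{equation}
For $d\ge d_0$ we have $L'\ge A\log d$, and
\begin{equation}\label{eq:hbounds}
r\le\frac1{100},\qquad \epsilon^2\le\epsilon^\alpha\le h,\qquad \frac h\epsilon=\frac\epsilon r=o(1),\qquad h^{b+1}\le C\Delta .
\end{equation}
For the last inequality, note that $d^{-\alpha(b+1)}$ is at most $d^{-a}$ if $\alpha=a$, and at most $(dL_*)^{-b-1}$ if $\alpha=2$.

Fix a smooth even probability density $\varphi$ supported in $[-\frac12,\frac12]$, and define the entire function
\begin{equation}\label{eq:Phi}
\Phi(s):=\Bigl(\int\varphi(t)\cos(t\sqrt s)\,dt\Bigr)^2 .
\end{equation}
It is nonnegative on $\R$, decreases rapidly as $s\to+\infty$, and grows at most like $e^{\sqrt{|s|}}$. Its properties are collected in Lemma~\ref{lem:profile} of Appendix~\ref{app:profile}. Let $\Phi_D$ be its Taylor polynomial of degree $D:=\lfloor d/5\rfloor$.

\begin{definition}
For $w\in\B_{3r}$ and $0\le r'\le r$, the \emph{exterior mollifier} with center $w$ and radius $r'$ is
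\[
\phi_{w,r'}(x):=\Phi(s(x)),\qquad s(x):=\frac{|x-w|^2-r'^2}{\epsilon^2}.
\]
A \emph{test function} is an expression $u=\sum_{j=0}^kq_j\,\Phi^{(j)}(s)$, where the $q_j$ are polynomials with degrees bounded in terms of $a$ and $b$. Its \emph{estimated integral} is
\[
\I(u):=\Lambda_z\Bigl(\sum_{j=0}^kq_j\,\Phi_D^{(j)}(s)\Bigr).
\]
\end{definition}

The polynomial in this formula has degree at most $d/2$, so $\I(u)$ is a linear combination of the given moments. It is also linear in $(q_0,\dots,q_k)$.

\begin{lemma}[Data error]\label{lem:data}
Every test function satisfies
\[
\Bigl|\I(u)-\int_\Omega ug\,dx\Bigr|\le Cd^{-A/2}\sum_{j=0}^k\|q_j\|_{\B_R}\bigl(1+\|\Phi^{(j)}(s)\|_\Omega\bigr).
\]
\end{lemma}

\begin{proof}
On $\B_R$ we have $|s|+1\le(3R/\epsilon)^2=(3d/100)^2$. By Lemma~\ref{lem:profile}(3), $|\Phi^{(j)}(s)-\Phi_D^{(j)}(s)|\le Ce^{-d/10}$ there. Since $s\ge-r^2/\epsilon^2$, Lemma~\ref{lem:profile}(2) gives $|\Phi^{(j)}(s)|\le Ce^{r/\epsilon}\le Ce^{L'/2}$ everywhere. Outside $\B_1$ we have $s\ge1/(2\epsilon^2)$, so $|\Phi^{(j)}(s)|\le Cd^{-A}$. Insert these bounds in Lemma~\ref{lem:local} and use $e^{-L'/2}\le d^{-A/2}$.
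\end{proof}

Put $\delta(w):=\dist(w,\Omega)$, with the value $\infty$ if $\Omega$ is empty. A single estimated integral decides whether a ball meets the support, up to a margin of order $h$.

\begin{theorem}[Dichotomy at scale $h$]\label{thm:dichotomy}
There are constants $\theta>0$ and $T\ge1$ such that for all $w\in\B_{3r}$:
\begin{enumerate}
\item If $\delta(w)\le r$, then $\I(\phi_{w,r})>\theta\epsilon^{m-1}h$.
\item If $\delta(w)\ge r+Th$, then $\I(\phi_{w,r})\le\theta\epsilon^{m-1}h$.
\end{enumerate}
\end{theorem}

\begin{proof}
We take $A>2(m+1)$, so that $d^{-A/2}=o(\epsilon^{m-1}h)$. For $y\in\Gamma$ and $x\in\B_1$ write $x=y+x'+t\nn$ with $x'\perp\nn$. By \eqref{eq:scales}, $C_0r|x-y|^\alpha\le\frac1{100}(\epsilon^2+|x-y|^2)$. Thus \eqref{eq:taylor} gives
\begin{equation}\label{eq:parabola}
rt\ge\tfrac1{100}(\epsilon^2+|x-y|^2)\ \Longrightarrow\ x\in\Omega\ \Longrightarrow\ rt\ge-\tfrac1{100}(\epsilon^2+|x-y|^2).
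\end{equation}
If $0<\delta(w)\le2r$ and $y$ is a nearest point of $\Omega$ to $w$, then $y\in\Gamma$ and $w=y-\delta(w)\nn$, so that
\begin{equation}\label{eq:expand}
|x-w|^2=\delta(w)^2+2\delta(w)t+|x-y|^2 .
\end{equation}

(1) We first find a subset of $\Omega$ of volume at least $c\epsilon^{m-1}h$ on which $|x-w|^2\le\delta(w)^2+\epsilon^2$. For $y\in\Gamma\cap\B_{1/2}$ let $P_y$ be the box $\{|x'|\le\epsilon/2,\ h/8\le t\le h/4\}$. On it $|x-y|^2\le\epsilon^2/2$ and $\epsilon^2/8\le rt\le\epsilon^2/4$, so $P_y\subseteq\Omega$ by \eqref{eq:parabola}. If $w\notin\Omega$, take $P_y$ with $y$ as in \eqref{eq:expand}. If $w\in\Omega$, take $\B(w,\epsilon/4)$ when this ball misses $\Gamma$, and otherwise take $P_y$ for a point $y\in\Gamma$ in the ball.

Let $s_0:=\min_\Omega s\le0$. On the set just found $s\le s_0+1$, so $\phi_{w,r}\ge\Phi(s_0)/11$ by Lemma~\ref{lem:profile}(1). The same lemma gives $\|\phi_{w,r}\|_\Omega=\Phi(s_0)\ge1$. Since $g\ge c$ on $\Omega$, Lemma~\ref{lem:data} yields
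\[
\I(\phi_{w,r})\ge\Phi(s_0)\bigl(c\epsilon^{m-1}h-Cd^{-A/2}\bigr).
\]
This proves (1) for a suitable $\theta$.

(2) Now $\phi_{w,r}\le1$ on $\Omega$, so by Lemma~\ref{lem:data} it suffices to bound $\int_\Omega\phi_{w,r}\,dx$. Suppose first that $\delta(w)\le2r$, and use \eqref{eq:expand}. We have $\delta(w)^2-r^2\ge2T\epsilon^2$. For $x\in\Omega$, \eqref{eq:parabola} gives
\[
2\delta(w)t\ge r|t|-5r\max(-t,0)\ge r|t|-\tfrac1{20}(\epsilon^2+|x-y|^2).
\]
Hence $s\ge T+|t|/h+|x'|^2/(2\epsilon^2)$ on $\Omega$. By the rapid decay of $\Phi$, the integral is at most $C\epsilon^{m-1}h/T$, with $C$ independent of $T$. If instead $\delta(w)>2r$, then $s\ge\frac34|x-w|^2/\epsilon^2$ on $\Omega$, and the integral is at most
\[
C\int_{|x-w|\ge2r}\Bigl(\frac{\epsilon}{|x-w|}\Bigr)^{m+2}dx\le C\epsilon^{m-1}h\,\frac\epsilon r=o(\epsilon^{m-1}h).
\]
Taking $T$ large proves (2).
\end{proof}

Consider the compact set of accepted centers and its distance from the origin,
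\[
E:=\{w\in\B_{3r}:\I(\phi_{w,r})\le\theta\epsilon^{m-1}h\},\qquad \varrho:=\dist(0,E)\in[0,\infty].
\]
Put $r_+:=r+(T+1)h$, which is at most $2r$. The number $\varrho$ either decides whether $z\in X$, or provides an approximate normal to the boundary.

\begin{lemma}[First support locator]\label{lem:frame}
\leavevmode
\begin{enumerate}
\item If $\varrho\le r$, then $z\notin X$.
\item If $\varrho>r_+$, then $z\in X$.
\item If $r<\varrho\le r_+$, choose a unit vector $\ee$ with $-\varrho\ee\in E$. Then there is $y\in\Gamma$ with $|y|\le Ch$ and $|\nn(y)-\ee|\le Ch/\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:dichotomy}(1), the ball $\B(w,r)$ misses $\Omega$ for every $w\in E$. This gives (1).

For $y\in\Gamma$ and $x\in\Omega$, \eqref{eq:parabola} implies
\[
|x-y+r_+\nn|^2=r_+^2+2r_+t+|x-y|^2\ge r_+^2-\epsilon^2\ge(r_+-h)^2 ,
\]
so $\delta(y-r_+\nn)\ge r+Th$. Suppose $0\notin\Omega$. If $\delta(0)\ge r+Th$, then $0\in E$ and $\varrho=0$. Otherwise a nearest point of $\Omega$ to $0$ has the form $y=\delta(0)\nn(y)\in\Gamma$. Then $y-r_+\nn\in E$, whence $\varrho\le r_+-\delta(0)$. This proves (2). It also shows that $\delta(0)\le(T+1)h$ in case (3).

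In case (3), the point $-(\varrho-r)\ee$ belongs to $\B(-\varrho\ee,r)$, so it is not in $\Omega$. Thus $\B_{(T+1)h}$ meets both $\Omega$ and its complement, and contains a point $y\in\Gamma$. Let $\vartheta:=|\nn(y)-\ee|$. We may assume $\vartheta\ge h/\epsilon$. The point $x:=y+\epsilon(\nn-\ee)/\vartheta$ satisfies $\langle x-y,\nn\rangle=\epsilon\vartheta/2=-\langle x-y,\ee\rangle$, and it lies in $\Omega$ by \eqref{eq:parabola}. Therefore
\[
r^2<|x+\varrho\ee|^2\le|x|^2+2\varrho|y|-\varrho\epsilon\vartheta+\varrho^2 .
\]
Each of $|x|^2$, $\varrho|y|$ and $\varrho^2-r^2$ is $O(\epsilon^2)$. Hence $\vartheta\le C\epsilon/r=Ch/\epsilon$.
\end{proof}

\section{Quantitative estimates for the support and the density}\label{sec:quant}

Lemma~\ref{lem:frame} classifies correctly all points farther than $Ch$ from the boundary, and uses no smoothness of $f$. We now reduce this margin to $C(\epsilon^a+h^{b+1})$, and then use the resulting set to estimate the density.

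\subsection{Locating the boundary}

Assume that case (3) of Lemma~\ref{lem:frame} occurs. From now on write $x=x'+t\ee$, with $x'\in\ee^\perp\cong\R^{m-1}$. The gradient of $\rho_z$ is uniformly H\"older continuous. At the point $y=o(1)$ of the lemma, it has length at least $c$ and direction $\ee+o(1)$. By the implicit function theorem there are a constant $r_2>0$ and a function $\psi$, with $\|\psi\|_{\Hol^a}\le C$ and $|\psi|\le r_2/2$, such that $\Omega$ is given by $t\ge\psi(x')$ in the cylinder $U:=\{|x'|\le r_2,\ |t|\le r_2\}\subset\B_1$. At the projection $y'$ of $y$ we have $|\psi(y')|\le Ch$ and $|\nabla\psi(y')|\le Ch/\epsilon$. Since $\epsilon^\alpha\le h$, Taylor's formula at $y'$ gives
\begin{equation}\label{eq:psi}
|\psi(x')|\le Ch\,(1+|x'|^2/\epsilon^2).
\end{equation}
Our task is to estimate $\psi(0)$.

Let $\eta\in(0,1)$ be a small constant, to be fixed in Section~\ref{sec:rate}. Until then the constants $C$ do not depend on $\eta$, while $d_0$ and the $o(1)$ terms may. Put
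\[
H:=h/\eta,\qquad \xi:=x'/\epsilon,\qquad v:=t/H,\qquad \omega(\xi):=\psi(\epsilon\xi)/H,\qquad G(\xi,v):=g(x).
\]
We have $d^{-2}\le H\le\epsilon$. In these variables $\Omega\cap U$ becomes
\[
\mathcal U:=\{(\xi,v):|\xi|\le r_2/\epsilon,\ \omega(\xi)\le v\le r_2/H\},
\]
and the exterior mollifier with center $-\eta r\ee$ and radius $\eta r$ becomes
\[
\Theta(\xi,v):=\Phi(s),\qquad s=|\xi|^2+2v+(H/\epsilon)^2v^2 .
\]

Let $\mathcal H$ be the space of polynomials in $\xi$ of degree less than $a$, with inner product
\[
(p,q):=\int_{\R^{m-1}}p(\xi)q(\xi)\,\Phi(|\xi|^2)\,d\xi
\]
and norm $\|\cdot\|$. This space does not depend on $d$. Let $\tau_*\in\mathcal H$ be the Taylor polynomial of $\omega$ at $0$. Then
\begin{equation}\label{eq:omega}
|\omega(\xi)|\le C\eta(1+|\xi|^2),\qquad |\omega(\xi)-\tau_*(\xi)|\le C\frac{\epsilon^a}{H}|\xi|^a,\qquad \|\tau_*\|\le C\eta .
\end{equation}
The first bound is \eqref{eq:psi}. The third follows from the first two on $\{|\xi|\le1\}$, because $\epsilon^a/H\le\eta$.

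For small $\eta$ we have $\|\tau_*\|\le1$ and $\mathcal U\subseteq\mathcal D:=\{v\ge-(1+|\xi|^2)/8\}$. On $\mathcal D$,
\[
s\ge\tfrac58|\xi|^2+|v|-\tfrac38 .
\]
Hence $\Theta$ and its derivatives in $v$ are \emph{rapidly decreasing}, by which we mean bounded on $\mathcal D$ by $C_N(1+|\xi|+|v|)^{-N}$ for every $N$. On $\Omega\setminus U$ we have $\epsilon^2s\ge|x|^2-2\eta|x|\ge r_2^2/2$, provided $\eta\le r_2/4$.

Define
\[
\Rod(\xi,v,\sigma):=\frac1{k!}\,\partial_v^k\bigl[(v-\sigma)^k\,\Theta(\xi,v)\bigr].
\]
This is a polynomial in $\sigma$ with rapidly decreasing coefficients. Integrating by parts $k$ times produces no boundary terms, so for all $\xi$ and $\sigma$,
\begin{equation}\label{eq:stokes}
\int_\sigma^\infty\Rod(\xi,v,\sigma)P(v)\,dv=0\qquad\text{for every polynomial $P$ of degree less than $k$.}
\end{equation}
Take $P=1$ and differentiate at $\sigma=0$. This gives
\begin{equation}\label{eq:sens}
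\int_0^\infty\partial_\sigma\Rod(\xi,v,0)\,dv=\Rod(\xi,0,0)=\Phi(|\xi|^2).
\end{equation}

We measure how well a trial boundary $v=\tau(\xi)$ agrees with the data by the \emph{residual} $S(\tau)\in\mathcal H$, defined for $\tau\in\mathcal H$ by
\[
(S(\tau),q):=\frac{\I\bigl(q(\xi)\,\Rod(\xi,v,\tau(\xi))\bigr)}{\epsilon^{m-1}H}\qquad(q\in\mathcal H).
\]
The map $S:\mathcal H\to\mathcal H$ is polynomial, and its coefficients are linear combinations of the given moments. Its derivative $(S'(\tau)p,q)$ is obtained by replacing $q\Rod$ with $pq\,\partial_\sigma\Rod$.

Let $u$ be either of these two test functions, with $\|\tau\|,\|p\|,\|q\|\le1$. On $\B_R$ we have $|\xi|+|v|\le Cd^2$, so the polynomial factors of $u$ are bounded by $Cd^{A_0}$, where $A_0$ depends only on $a$ and $b$. Also $s\ge-1$ on $\Omega$, and $s\ge cd^2$ on $\Omega\setminus U$. If $A$ is large enough, Lemmas~\ref{lem:data} and~\ref{lem:profile}(2) give
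\begin{equation}\label{eq:replace}
\frac{\I(u)}{\epsilon^{m-1}H}=\iint_{\mathcal U}u\,G\,d\xi\,dv+O(d^{-2b}).
\end{equation}

\subsubsection{Approximation error}

We first show that the true boundary has a small residual.

\begin{lemma}[Approximation error]\label{lem:approx}
We have $\|S(\tau_*)\|\le C(\epsilon^a/H+H^b)$.
\end{lemma}

\begin{proof}
Let $\|q\|\le1$. Since $d^{-2b}\le H^b$, by \eqref{eq:replace} it suffices to estimate
\[
\iint_{\mathcal U}q(\xi)\,\Rod(\xi,v,\tau_*(\xi))\,G(\xi,v)\,d\xi\,dv .
\]
By \eqref{eq:omega} and rapid decrease, replacing $\tau_*(\xi)$ with $\omega(\xi)$ changes this integral by $O(\epsilon^a/H)$.

For each $\xi$ let $P_\xi$ be the Taylor polynomial of degree $k-1$ of $v\mapsto G(\xi,v)$ at $v=\omega(\xi)$. Its coefficients in powers of $v-\omega(\xi)$ are bounded, and on $\mathcal U$
\[
|G(\xi,v)-P_\xi(v)|\le CH^b|v-\omega(\xi)|^b .
\]
Thus replacing $G$ with $P_\xi$ costs $O(H^b)$. By rapid decrease, so does extending the integration in $v$ from $r_2/H$ to infinity. After these changes the integral in $v$ vanishes for every $\xi$, by \eqref{eq:stokes} with $\sigma=\omega(\xi)$.
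\end{proof}

\begin{remark}
It matters that $P_\xi$ is chosen separately on each line. One Taylor polynomial for the whole window would give $\epsilon^b$ in place of $H^b$, and the exponent $b+2$ in place of $2b+2$.
\end{remark}

\subsubsection{Stability}

\begin{lemma}[Stability]\label{lem:stab}
For $\|\tau\|\le1$ we have $\|S'(\tau)-g(0)\,\mathrm{Id}\|\le C_1(\|\tau\|+\eta)+o(1)$, where $C_1\ge1$ is a constant.
\end{lemma}

\begin{proof}
Let $\|p\|,\|q\|\le1$. By \eqref{eq:replace},
\[
(S'(\tau)p,q)=\iint_{\mathcal U}p(\xi)q(\xi)\,\partial_\sigma\Rod(\xi,v,\tau(\xi))\,G(\xi,v)\,d\xi\,dv+o(1).
\]
We make three replacements, using rapid decrease each time. Replacing $\tau$ with $0$ costs $O(\|\tau\|)$. Replacing $G$ with $g(0)$ costs $o(1)$, because $|G-g(0)|\le C(\epsilon|\xi|+\epsilon|v|)^{\min(b,1)}$. Replacing $\mathcal U$ with $\{v\ge0\}$ costs $O(\eta)+o(1)$. Indeed, both sets lie in $\mathcal D$, and they differ only where $|v|\le C\eta(1+|\xi|^2)$ or $|\xi|+|v|\ge r_2/\epsilon$. By \eqref{eq:sens}, the resulting integral equals $g(0)(p,q)$.
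\end{proof}

\subsubsection{Convergence rate}\label{sec:rate}

Starting from $\tau_0:=0$, compute
\[
\tau_{j+1}:=\tau_j-M^{-1}S(\tau_j),\qquad 0\le j<J:=\lceil4M^2a\log d\rceil .
\]
We define $\widehat X$ as the set of $z\in Y$ for which either $\varrho>r_+$, or $r<\varrho\le r_+$ and $\tau_J(0)\le0$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}(1)]
In cases (1) and (2) of Lemma~\ref{lem:frame}, the point $z$ is classified correctly. Consider case (3).

\emph{Step 1: Contraction.} The point $z$ is within $Ch$ of $X$, so $1/(2M)\le g(0)\le M$. Put $\eta_1:=1/(12MC_1)$ and require $\eta\le\eta_1$. By Lemma~\ref{lem:stab}, $\|S'(\tau)-g(0)\,\mathrm{Id}\|\le1/(4M)$ on the ball $\|\tau\|\le\eta_1$. On this ball, $\tau\mapsto\tau-M^{-1}S(\tau)$ therefore has Lipschitz constant at most $\kappa:=1-1/(4M^2)$. If $\tau_*$ and $\tau_0,\dots,\tau_{j-1}$ lie in the ball, it follows that
\begin{equation}\label{eq:iter}
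\|\tau_j-\tau_*\|\le\kappa^j\|\tau_*\|+4M^2\|S(\tau_*)\| .
\end{equation}
By \eqref{eq:omega} and Lemma~\ref{lem:approx}, both $\|\tau_*\|$ and the right-hand side are at most $C\eta+o(1)$. We now fix $\eta$ so small that both are at most $\eta_1/2$ for $d\ge d_0$. By induction, all iterates stay in the ball and \eqref{eq:iter} holds for every $j$.

\emph{Step 2: The error.} We have $\kappa^J\le d^{-a}$ and $H\tau_*(0)=\psi(0)$. From \eqref{eq:iter}, Lemma~\ref{lem:approx} and \eqref{eq:hbounds},
\[
|H\tau_J(0)-\psi(0)|\le C(d^{-a}+\epsilon^a+H^{b+1})\le C\Delta .
\]
Now $z\in X$ exactly when $\psi(0)\le0$. So if $z\in\widehat X\triangle X$, then $|\psi(0)|\le C\Delta$, and $z$ is within $C\Delta$ of the point $\gamma_z(\psi(0)\ee)\in\partial X$.

In particular, every point of $\widehat X$ is within $C\Delta$ of $X$. By (G1), also
\begin{equation}\label{eq:near}
\dist(y,\widehat X)\le C\Delta\quad(y\in X),\qquad \dist(y,\Z\setminus\widehat X)\le C\Delta\quad(y\in\Z\setminus X).
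\end{equation}
This gives the bound on the Hausdorff distance.
\end{proof}

\subsection{Density recovery up to the boundary}

We use a local polynomial estimator, written with a CD kernel of fixed degree as in \cite{BK}. Since the domain is only approximately known, we make the weight vanish to high order near the estimated boundary.

Fix $\beta>0$ with $1+\beta<\min(\alpha(1-\beta),\,b+1)$, and an integer $N$ with $2N\beta\ge b$. Then both $\Delta$ and $\epsilon^{\alpha(1-\beta)}$ are $o(\epsilon^{1+\beta})$. In the chart at $z$ put $\widehat\Omega:=\B_1\cap\gamma_z^{-1}(\widehat X)$. We say that an affine function $\ell(x)=\langle x,\ee\rangle+t_0$, with $|\ee|=1$ and $t_0\ge-\epsilon$, \emph{fits} if in the ball $\B_{2\epsilon^{1-\beta}}$ the sets $\widehat\Omega$ and $\{\ell\ge0\}$ differ only where $|\ell|\le\epsilon^{1+\beta}$.

If no affine function fits, put $\widehat f(z):=0$. Otherwise choose one, and put
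\[
W(x):=\epsilon^{-m}\,\Phi\Bigl(\frac{|x|^2}{\epsilon^2}\Bigr)\Bigl(\frac{\ell(x)}{\epsilon+|t_0|}\Bigr)^{2N}.
\]
Let $K$ be the CD kernel of degree $k-1$ of the measure $W\mathbf 1_{\{\ell\ge0\}}dx$, that is, the reproducing kernel of $\Pol_{k-1}(\R^m)$ for this measure. The estimator is
\[
\widehat f(z):=\I\bigl(K(0,\cdot)\,W\bigr).
\]

\begin{proof}[Proof of Theorem~\ref{thm:upper}(2)]
Let $z\in X\cup\widehat X$. By part (1), every point of $(\widehat\Omega\triangle\Omega)\cap\B_{1/2}$ is within $C\Delta$ of $\Gamma$.

\emph{Step 1: Some affine function fits.} If $\Gamma$ misses $\B_{3\epsilon^{1-\beta}}$, then this ball lies in $\Omega$, so $\B_{2\epsilon^{1-\beta}}\subseteq\widehat\Omega$ and any $\ell$ with $t_0=1$ fits. Otherwise take $y\in\Gamma\cap\B_{3\epsilon^{1-\beta}}$ and $\ell(x):=\langle x-y,\nn(y)\rangle$. By \eqref{eq:taylor}, in this ball both $\Gamma$ and $\Omega\triangle\{\ell\ge0\}$ lie in the slab $|\ell|\le C\epsilon^{\alpha(1-\beta)}$. In $\B_{2\epsilon^{1-\beta}}$, the set $\widehat\Omega\triangle\{\ell\ge0\}$ therefore lies in the slab $|\ell|\le\epsilon^{1+\beta}$. Since $0\in\Omega\cup\widehat\Omega$, we also have $\ell(0)\ge-\epsilon$. So $\ell$ fits.

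\emph{Step 2: Properties of any fitting function.} By \eqref{eq:near}, in $\B_{\epsilon^{1-\beta}}$ the sets $\Omega$ and $\{\ell\ge0\}$ differ only where $|\ell|\le2\epsilon^{1+\beta}$. Next, $|\ell(x)|/(\epsilon+|t_0|)\le1+|x|/\epsilon$, so $\epsilon^mW$ decreases rapidly in $x/\epsilon$. On the ball $\B(\frac32\epsilon\ee,\frac14\epsilon)$ we have $\ell/(\epsilon+|t_0|)\ge1/8$ and $\Phi(|x|^2/\epsilon^2)\ge1/4$. Hence the moment matrix of $W\mathbf 1_{\{\ell\ge0\}}dx$, in the monomials of $x/\epsilon$ of degree less than $k$, has bounded inverse. Consequently $K(0,x)$ is a polynomial in $x/\epsilon$ with bounded coefficients.

\emph{Step 3: The error.} Let $P$ be the Taylor polynomial of $g$ at $0$ of degree $k-1$. By the reproducing property, $f(z)=P(0)=\int_{\{\ell\ge0\}}K(0,x)P(x)W(x)\,dx$. If $A$ is large enough, Lemma~\ref{lem:data} gives
\[
|\widehat f(z)-f(z)|\le Cd^{-b}+\int_\Omega|K(0,\cdot)|\,|g-P|\,W\,dx+\int_{\Omega\triangle\{\ell\ge0\}}|K(0,\cdot)\,P|\,W\,dx .
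\]
The first integral is $O(\epsilon^b)$, because $|g-P|\le C|x|^b$. In the second, the region $|x|>\epsilon^{1-\beta}$ contributes $O(\epsilon^b)$ by rapid decrease. On the remaining region $W\le(2\epsilon^\beta)^{2N}\epsilon^{-m}\Phi(|x|^2/\epsilon^2)$, so it contributes $O(\epsilon^{2N\beta})=O(\epsilon^b)$.
\end{proof}

\begin{remark}
The support test is local. In Lemma~\ref{lem:local}, only the mass of the part of $\mu$ outside $\B(z,3r_1)$ is used. The test at $z$ therefore keeps its accuracy if, away from $z$, the measure has atoms, or its support has corners or meets the singular locus of $\Z$. We do not treat the behaviour at such points, nor the range $L<A\log d$.
\end{remark}

\section{Optimality of the rates}\label{sec:lower}

In this section $1\le L\le\infty$. For an admissible set $X$ and $p\in\Pol_d(\R^n)$ put
\[
\N(p):=\int_X|p|\,d\lambda+e^{-L}\|p\|_Q .
\]
We prove a Markov inequality for this seminorm. By duality, it allows us to absorb a small change of the moments into the density.

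\subsection{A Markov inequality at finite precision}

We use the following consequence of a theorem of Sadullaev.

\begin{theorem}[\cite{Sad}]\label{thm:sad}
Let $V\subseteq\CC^n$ be an irreducible algebraic variety. Let $E,E'\subset V$ be compact, with $E$ not pluripolar in $V$. Then there is a constant $B$ such that $\|p\|_{E'}\le B^{\deg p}\|p\|_E$ for every polynomial $p$.
\end{theorem}

\begin{lemma}[Growth]\label{lem:growth}
Let $z\in Y$, $p\in\Pol_d(\R^n)$, and $\zeta\in\CC^m$ with $|\zeta|\le2$. Then:
\begin{enumerate}
\item $|p(\gamma_z(\zeta))|\le e^{Cd}\int_X|p|\,d\lambda$.
\item $|p(\gamma_z(\zeta))|\le e^{CL_*}\N(p)$ if $|\operatorname{Im}\zeta|\le L_*/d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By (G1) and the compactness of $Y$, there is a finite family of sets $E=\gamma_{z'}(\B_c)$ such that every admissible $X$ contains one of them. The complex Zariski closure $V$ of $\Z$ is irreducible, and the maps $\gamma_z$ take values in a fixed compact subset of $V$. The sets $E$ are not pluripolar in $V$, since a real ball is not pluripolar in $\CC^m$. By Theorem~\ref{thm:sad}, $|p(\gamma_z(\zeta))|\le e^{Cd}\|p\|_E$ for all $z\in Y$ and $|\zeta|\le2$. By Cauchy's estimates, the gradient of $p\circ\gamma_{z'}$ on $\B_c$ is at most $e^{Cd}\|p\|_E$. Hence $|p|\ge\frac12\|p\|_E$ on a subset of $E$ of measure at least $e^{-Cd}$, and (1) follows.

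(2) For $L\ge d$ this follows from (1). For $L<d$, apply Bernstein's inequality in each variable. It gives
\[
|p(y)|\le\|p\|_Q\prod_{j=1}^n\Bigl|y_j+\sqrt{y_j^2-1}\Bigr|^d\le e^{Cd|\operatorname{Im}y|}\|p\|_Q
\]
for $y$ in a fixed compact subset of $\{|\operatorname{Re}y_j|<1\}$. Now use $|\operatorname{Im}\gamma_z(\zeta)|\le C|\operatorname{Im}\zeta|$ and $\|p\|_Q\le e^L\N(p)$.
\end{proof}

\begin{lemma}[Markov inequality]\label{lem:markov}
There is a constant $c_1>0$ with the following property. Put $h_*:=c_1/(dL_*)$ and
\[
p^*(x):=\sup\bigl\{|p(y)|+h_*|\nabla_\Z p(y)|:y\in\Z\cap\B(x,h_*)\bigr\}.
\]
Then $\int_Xp^*\,d\lambda\le C\N(p)$ for every $p\in\Pol_d(\R^n)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:growth} and homogeneity we may assume $\N(p)=1$. Let $c_2\le1/(m+1)$ be a small constant. Boundedly many sets $\gamma_z(\Omega\cap\B_{c_2})$ with $z\in X$ cover $X$, so it suffices to integrate over one of them.

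There are unit vectors $\ee_1,\dots,\ee_m$, with determinant at least $c$, such that $x+\sum_jt_j\ee_j\in\Omega$ whenever $x\in\Omega\cap\B_{c_2}$ and $t\in[0,c_2]^m$. Indeed, if $\Gamma$ misses $\B_{(m+1)c_2}$, the standard basis will do. If $y\in\Gamma$ lies in this ball, choose the $\ee_j$ with $\langle\ee_j,\nn(y)\rangle\ge1/2$. For small $c_2$, the function $\rho_z$ increases along each $\ee_j$ throughout the ball.

Put $F:=p\circ\gamma_z$ and
\[
u(\zeta):=\log\int_{\Omega\cap\B_{c_2}}\Bigl|F\Bigl(x+\sum_j\zeta_j\ee_j\Bigr)\Bigr|\,dx .
\]
This function is plurisubharmonic, being the logarithm of the norm of a holomorphic map into $\mathscr L^1$. By the choice of the $\ee_j$, we have $u\le C$ on $[0,c_2]^m$. By Lemma~\ref{lem:growth}(2), $u\le CL_*$ on the polydisc of radius $c_2L_*/d$. Lemma~\ref{lem:two} of Appendix~\ref{app:two} gives, on this polydisc,
\[
u(\zeta)\le C+CL_*\sum_j\Bigl(\frac{d\,|\zeta_j|}{c_2L_*}\Bigr)^{1/2}.
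\]
In particular $u\le C$ on the torus $|\zeta_1|=\dots=|\zeta_m|=c_2/(dL_*)$. If $c_1$ is small enough, Cauchy's formula bounds $p^*(\gamma_z(x))$ by $C$ times the mean of $|F(x+\sum_j\zeta_j\ee_j)|$ over this torus. Integrating in $x$ finishes the proof.
\end{proof}

\begin{lemma}[Correction of the density]\label{lem:correct}
Let $\Xi$ be a linear functional on $\Pol_d(\R^n)$ with $|\Xi(p)|\le\kappa\,\N(p)$ for some $\kappa>0$. Then there is a smooth function $u$ on $\R^n$ such that
\[
\|u\|_{\Hol^b}\le C\kappa\,(dL_*)^b,\qquad \Bigl|\Xi(p)-\int_Xpu\,d\lambda\Bigr|\le2\kappa e^{-L}\|p\|_Q\quad\text{for all }p\in\Pol_d(\R^n).
\]
\end{lemma}

\begin{proof}
Fix a smooth function $\chi\ge0$ on $\R^n$, supported in $\B(0,1)$ and equal to $1$ on $\B(0,1/2)$. Let $t:=c_3h_*$, with $c_3\le1/2$ small. For $x\in X$ consider the local mollifier and the mollified evaluation
\[
\chi_x(y):=\frac{\chi((y-x)/t)}{\int_X\chi((y'-x)/t)\,d\lambda(y')},\qquad \bar p(x):=\int_X\chi_x\,p\,d\lambda .
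\]
A point $y\in\Z\cap\B(x,t)$ is joined to $x$ by a path in $\Z$ of length at most $2t$. Hence $|p(x)-\bar p(x)|\le2c_3\,p^*(x)$. By Lemma~\ref{lem:markov} we can fix $c_3$ so that $\int_X|p-\bar p|\,d\lambda\le\N(p)/2$. Then
\[
|\Xi(p)|\le\kappa\,\N(p)\le2\kappa\int_X|\bar p|\,d\lambda+2\kappa e^{-L}\|p\|_Q .
\]
Apply the Hahn-Banach theorem to the subspace $\{(\bar p,p):p\in\Pol_d\}$ of $\mathscr L^1(X)\oplus\Pol_d$. We obtain $w\in\mathscr L^\infty(X)$ with $|w|\le2\kappa$ and $|\Xi(p)-\int_Xw\bar p\,d\lambda|\le2\kappa e^{-L}\|p\|_Q$.

Put $u(y):=\int_Xw(x)\chi_x(y)\,d\lambda(x)$, so that $\int_Xpu\,d\lambda=\int_Xw\bar p\,d\lambda$. By (G2), the denominator of $\chi_x$ is at least $ct^m$. The derivatives of $u$ of order $j$ are therefore bounded by $C_j\kappa t^{-j}$, which gives $\|u\|_{\Hol^b}\le C\kappa t^{-b}$.
\end{proof}

\subsection{Indistinguishable measures}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
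(1) We apply the preceding lemmas to $X'$. Let $t:=c_4(dL_*)^{-b-1}$, with $c_4\le c_1/2$ small, and let $\Sigma$ be the set of points of $\Z$ within $t$ of $\partial X'$. For $y\in\Sigma$, the first bound in (G2) gives
\[
|p(y)|\le Ch_*^{-m}\int_{X'\cap\B(y,h_*)}p^*\,d\lambda .
\]
Integrate over $\Sigma$, and use the second bound in (G2) and Lemma~\ref{lem:markov}. We get $\int_\Sigma|p|\,d\lambda\le C(t/h_*)\N(p)$. As $X\triangle X'\subseteq\Sigma$, the functional
\[
\Xi(p):=\int_Xpf\,d\lambda-\int_{X'}pf\,d\lambda
\]
satisfies the hypothesis of Lemma~\ref{lem:correct} with $\kappa=Cc_4(dL_*)^{-b}$. For small $c_4$ we have $2\kappa\le1$, and the resulting function has $\|u\|_{\Hol^b}\le1/(4M)$. By (G1), every point of $X'$ is within $Ct$ of $X$, so $f\ge3/(4M)$ on $X'$. Thus $\mu':=(f+u)\lambda|_{X'}$ belongs to $\M(2M)$, and $|\int p\,d\mu-\int p\,d\mu'|\le e^{-L}\|p\|_Q$.

(2) Fix $z$ in the interior of $Y$. We may assume that $r_1$ was chosen so small that $\gamma_z(\B_3)\subseteq Y$. We construct measures in $\B_1$ and push them forward by $\gamma_z$. To extend a defining function $\rho_0$, negative outside $\B_1$, we take $\rho:=\chi_0\cdot(\rho_0\circ\pi_z)-(1-\chi_0)$. Here $\chi_0$ is a smooth cutoff equal to $1$ on $\B(z,2r_1)$ and supported in $\B(z,3r_1)$. Densities are extended with the same cutoff. Before correction, all the measures below lie in $\M(M_1)$ for some $M_1=M_1(\Z,Y,a,b)$. We apply the preceding results with $M_1$ in place of $M$, and take $M_0:=2M_1$.

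\emph{Step 1: The term $(dL_*)^{-b-1}$.} Apply part (1) to the images of the balls $\B_{1/2}$ and $\B_{1/2+t}$, where $t$ is a small multiple of $(dL_*)^{-b-1}$. These images are at Hausdorff distance at least $r_1t$.

\emph{Step 2: Two pairs with equal moments in the chart.} Let $\vartheta$ be the polar angle in the $(x_1,x_2)$-plane. Fix a smooth function $\chi_1$ supported in $\B_{3/4}$ which is independent of $\vartheta$, vanishes near $\{x_1=x_2=0\}$, and equals $1$ near $(\frac12,0,\dots,0)$. For a large integer $N$ put $\omega_N:=\chi_1\cos N\vartheta$, so that $\|\omega_N\|_{\Hol^s}\le C_sN^s$. Consider the two pairs of measures
\[
\mathbf 1_{\{\rho_\pm\ge0\}}\,dx\quad\text{with}\quad\rho_\pm:=\tfrac14-|x|^2\pm N^{-a}\omega_N,\qquad\text{and}\qquad(1\pm N^{-b}\omega_N)\mathbf 1_{\B_{1/2}}\,dx .
\]
Since $a>1$, the gradient of $\rho_\pm$ is bounded below on its zero set. At the point $(\sqrt{1/4+N^{-a}},0,\dots,0)$ we have $\rho_+=0$ and $\rho_-=-2N^{-a}$. So the supports in the first pair are at Hausdorff distance at least $cN^{-a}$. The densities in the second pair differ by $2N^{-b}$ at $(\frac12,0,\dots,0)$.

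Each of the four measures is invariant under the rotation of the $(x_1,x_2)$-plane by $2\pi/N$. The average of a polynomial of degree less than $N$ over the powers of this rotation is independent of $\vartheta$. Since the rotation by $\pi/N$ exchanges the two members of each pair, they have the same moments of degree less than $N$.

\emph{Step 3: Equal moments on the variety.} Let $\mu_\pm$ be the images of either pair, with supports $X_\pm$, and let $p\in\Pol_d(\R^n)$. On $\B_1$, the function $p\circ\gamma_z$ differs from its Taylor polynomial of degree $N-1$ by at most $2^{1-N}\sup_{|\zeta|\le2}|p(\gamma_z(\zeta))|$. By Lemma~\ref{lem:growth}(1),
\[
\Bigl|\int p\,d\mu_+-\int p\,d\mu_-\Bigr|\le C2^{-N}e^{Cd}\int_{X_-}|p|\,d\lambda\le e^{-d}\int_{X_-}|p|\,d\lambda ,
\]
if $N$ is a sufficiently large constant multiple of $d$. Apply Lemma~\ref{lem:correct} on $X_-$ with $L=\infty$. It provides a function of $\Hol^b$ norm $O(d^{2b}e^{-d})$ whose addition to the density of $\mu_-$ makes all moments up to degree $d$ equal to those of $\mu_+$. For the first pair, the supports remain at distance at least $cd^{-a}$. For the second, the densities still differ by at least $cd^{-b}$.

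One of the two terms of $\Delta$ is at least $\Delta/2$, so Steps 1 and 3 prove the theorem.
\end{proof}

\appendix

\section{The profile of the mollifiers}\label{app:profile}

\begin{lemma}\label{lem:profile}
The function $\Phi$ of \eqref{eq:Phi} has the following properties.
\begin{enumerate}
\item We have $0\le\Phi\le1$ on $[0,\infty)$ and $\Phi\ge1/4$ on $[0,4]$. On $(-\infty,0]$ it is nonincreasing and at least $1$. If $s_0\le0$ and $s_0\le s\le s_0+1$, then $\Phi(s)\ge\Phi(s_0)/11$.
\item For real $s$ we have $|\Phi^{(j)}(s)|\le C_je^{\sqrt{\max(-s,0)}}$. For $s\ge-1$ and every $N$ we have $|\Phi^{(j)}(s)|\le C_{j,N}(2+s)^{-N}$.
\item If $|s|+1\le B$, then $|\Phi^{(j)}(s)-\Phi_D^{(j)}(s)|\le j!\,3^{-D}e^{\sqrt{3B}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) For $s\in[0,4]$ and $|t|\le\frac12$ we have $\cos(t\sqrt s)\ge\cos1>\frac12$. For $s\le0$ we have $\cos(t\sqrt s)=\cosh(t\sqrt{|s|})$. This gives the first two assertions. If $s_0\le s\le\min(0,s_0+1)$, then $\sqrt{|s_0|}\le\sqrt{|s|}+1$, so $\Phi(s_0)\le e\,\Phi(s)$. If $s_0\le0<s\le s_0+1$, then $\Phi(s_0)\le e\le4e\,\Phi(s)$, and $4e<11$.

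(2) For complex $s$ we have $|\Phi(s)|\le e^{|\operatorname{Im}\sqrt s|}$, and $(\operatorname{Im}\sqrt s)^2=(|s|-\operatorname{Re}s)/2$ is $1$-Lipschitz. The first bound follows from Cauchy's estimates on discs of radius $1$. The second holds because $t\mapsto\Phi(t^2)$ is the square of the Fourier transform of $\varphi$, hence a Schwartz function.

(3) The Taylor coefficient of $\Phi$ of order $i$ is at most $e^{\sqrt{3B}}(3B)^{-i}$ in modulus. Thus $|\Phi-\Phi_D|\le3^{-D}e^{\sqrt{3B}}$ on the disc of radius $B$. Apply Cauchy's estimates once more.
\end{proof}

\section{A two-constants inequality}\label{app:two}

The following is a special case of the classical two-constants theorem.

\begin{lemma}\label{lem:two}
Let $u$ be plurisubharmonic near the closed polydisc of radius $\varrho$ in $\CC^m$. Suppose that $u\le B$ on this polydisc, where $B\ge0$, and that $u\le0$ on $[0,\varrho]^m$. Then on the polydisc
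\[
u(\zeta)\le\frac{4B}{\pi}\sum_{j=1}^m\sqrt{|\zeta_j|/\varrho}.
\]
\end{lemma}

\begin{proof}
Let $m=1$. The function $w\mapsto u(\varrho w^2)$ is subharmonic on the upper half of the unit disc. It is at most $0$ on the diameter and at most $B$ on the arc. By the maximum principle,
\[
u(\varrho w^2)\le\frac{2B}\pi\arg\frac{1+w}{1-w}\le\frac{4B}\pi\arctan|w|\le\frac{4B}\pi|w| .
\]
For general $m$, make the variables complex one at a time. At each step, apply the case $m=1$ after subtracting the nonnegative bound already obtained.
\end{proof}

\end{document}
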